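\documentclass[twocolumn]{autart}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\rs}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Model-Free State Estimation Under Sensor and Actuator Attacks:\\
Reconstruction up to a Change of Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The state of a known linear system with $r$ attacked actuators and $s$ attacked sensors can be reconstructed exactly when the system is $(2r,2s)$-sparse strongly observable. This paper shows that the same condition governs the problem when the estimator has no model, only a bound on the order, and sees one noise-free record that may be under attack from its first sample. For arbitrary attack signals and commands, the condition is necessary and sufficient for extracting a signal that determines the state linearly and depends only on the true state and inputs. If the unknown plant ranges over an open set and the input that reaches it is persistently exciting, the condition is necessary and sufficient for reconstructing the state itself, up to a constant change of coordinates. A dither that the adversary learns one step late provides this excitation. If only the command is sufficiently exciting and the plant has lag at most $k$, then $rk$ extra coordinates suffice, and they can be necessary. We also design an observer that runs in real time after a finite training period, and we bound the effect of noise on its training step.
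\end{abstract}

\end{frontmatter}

\section{Introduction}
The sensors and actuators of a Cyber-Physical System (CPS) exchange data with the controller over networks that an adversary may enter. An estimator then faces false measurements, and it can no longer be sure that its commands were applied. The usual defense compares the data with a model of the plant. That model is itself obtained from data, typically over the same networks. If the adversary was present from the start, the defender has neither a trusted model nor a trusted record from which to build one.\\
This paper asks what can be reconstructed in that situation when both sensors \emph{and} actuators are attacked.\\
With a model, the limits of secure state estimation are well understood. For sensor attacks they were found by Fawzi et al. \cite{fawzi}, Chong et al. \cite{chong}, and Shoukry and Tabuada \cite{shoukry}. Showkatbakhsh, Shoukry, Diggavi and Tabuada \cite{source} proved that, under attacks on $r$ inputs and $s$ outputs, the state can be reconstructed if and only if the plant is $(2r,2s)$-sparse strongly observable. Related work treats noise \cite{nakahira}, banks of unknown input observers \cite{yang}, computational complexity \cite{mao}, and inputs with moving support \cite{poe}; see \cite{survey} for a recent survey. The estimators in these works are built from the system matrices. We show that the condition of \cite{source} remains the right one when the matrices are unknown.\\
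A second line of work replaces the model by data. The closest precursor of this paper is the work of Showkatbakhsh, Tabuada and Diggavi \cite{sysid1,sysid2} on system identification with attacked outputs. The case $r=0$ of our results should be seen as its counterpart for state estimation. Anand et al. \cite{anand} use data to single out attack-free sensors, Yan et al. \cite{yan} reconstruct attacked trajectories from an attack-free record collected beforehand, and Shinohara et al. \cite{shinohara} study control from poisoned data. To our knowledge, no necessary and sufficient condition was available when actuators are attacked as well and no clean record exists. In this case one cannot first identify the plant and then apply \cite{source}, because a change of $A$ in the range of the attacked columns of $B$ cannot be told from an attack. We therefore recover the state without recovering the model.\\
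We borrow several ideas. The state is found as the intersection of a past and a future row space, as in the subspace method of Moonen et al. \cite{moonen}. Persistency of excitation is used in the spirit of Willems et al. \cite{willems}. Random dither as a defense comes from watermarking \cite{replay,watermark}. The splitting of an attack in two, which gives the necessity statements, is taken from \cite{fawzi,source}.\\
Our contributions are the following.
\begin{itemize}
\item Under the attack model of \cite{source}, and knowing only a bound on the order, one estimator extracts an uncorrupted signal that determines the state of every $(2r,2s)$-sparse strongly observable plant. The condition is also necessary.
\item For open sets of plants and persistently exciting plant inputs, the same condition is necessary and sufficient for reconstructing the state up to a constant change of coordinates. Without a model, no more can be asked.
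\item An adversary that overwrites $r$ actuators can destroy the excitation. For plants of lag at most $k$ and sufficiently exciting commands, this costs at most $rk$ extra coordinates. We give plants for which no estimator does better.
\item We design a real-time observer, show how an inaccurate model fixes its coordinates for controllable plants, and give an error bound for training on noisy data.
\end{itemize}
Section \ref{sec:problem} states the problem. Section \ref{sec:conditions} contains the main result, Theorem \ref{thm:main}. Section \ref{sec:design} presents the observer, Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} concludes.

\section{Problem Definition}
\label{sec:problem}
\subsection{Notation}
For a vector signal $f$, we write $f[t,t']$ for the stack of $f(t),\dots,f(t')$, and $(\sigma f)(t):=f(t+1)$. Given a horizon $N\ge1$, let
\[
[f]:=\begin{bmatrix}f(0)&\cdots&f(N-1)\end{bmatrix},
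\]
and let $\rs{f}\subseteq\R^N$ be the row space of $[f]$. Thus $\rs{f}\subseteq\rs{g}$ means that $f(t)=Mg(t)$ for a constant matrix $M$ and all $t<N$. We write $\rs{f,g}$ for $\rs{f}+\rs{g}$.

A signal $f$ with values in $\R^q$ is \emph{persistently exciting of order $L$} if the vectors $f[t,t+L-1]$, $0\le t\le N-L$, span $\R^{qL}$. This property passes to lower orders and to subvectors of $f$. Norms are Euclidean or spectral, and $M^\dagger$ is the pseudoinverse of $M$.

\subsection{System and Attack Model}
A plant $S=(A,B,C,D)$ of order $n$, with $m$ inputs and $p$ outputs, evolves as
\begin{align}
x(t+1)&=Ax(t)+Bu_S(t),\nonumber\\
y(t)&=Cx(t)+Du_S(t)+a(t),\label{eq:sys}\\
u_S(t)&=u(t)+w(t).\nonumber
\end{align}
Here $u$ is the command, $u_S$ is the input that reaches the plant, and $(w,a)$ is the attack. As in \cite{source}, $\begin{bmatrix}B^\top&D^\top\end{bmatrix}^\top$ has full column rank. Inputs and outputs are both called \emph{channels}.

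Let $r\le m$ and $s\le p$. Denote by $\cH$ the family of sets of channels made of $r$ inputs and $s$ outputs. Denote by $\cG$ the family of sets made of $\min(2r,m)$ inputs and $\min(2s,p)$ outputs. Any two members of $\cH$ lie in a member of $\cG$, and each member of $\cG$ is a union of two members of $\cH$.

\begin{assum}[Sparse attack]
\label{ass:attack}
There is an unknown set $h^*\in\cH$ outside which $w(t)$ and $a(t)$ vanish for all $t$.
\end{assum}

A \emph{run} is a solution of \eqref{eq:sys} that satisfies Assumption \ref{ass:attack}, and its \emph{record} is $(u,y)$.

Fix a bound $\bar n$. Let $\cS_0$ be the set of plants of order $1\le n\le\bar n$, and let $\cS_1$ be the set of those with $D=0$. In each order, $\cS_0$ carries the usual topology on $(A,B,C,D)$, and $\cS_1$ the usual topology on $(A,B,C)$. The estimator is told $r$, $s$, $\bar n$, an index $d\in\{0,1\}$, and a set $\cM\subseteq\cS_d$ that contains the plant. It is an arbitrary map from records to signals $\xi$. The setting of \cite{source} is $\cM=\{S\}$. The estimators constructed below do not use $\cM$.

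Similar plants produce the same records, so the coordinates of $x$ cannot be learned from data. We consider two goals that respect this fact. For a window length $k\ge1$ put
\[
z(t):=\big(x(t),\,u_S[t,t+k-1]\big).
\]

\begin{defn}[Faithful signal]
\label{def:faithful}
A signal $\xi$ is faithful for a run if $\rs{x}\subseteq\rs{\xi}\subseteq\rs{z}$.
\end{defn}

So the state is a constant linear function of $\xi$, and $\xi$ is a constant linear function of true plant variables. A raw window of the record is in general not faithful, since it contains the injected signals.

\begin{defn}[Reconstruction up to coordinates]
\label{def:exact}
A signal $\xi$ reconstructs the state of a run up to coordinates if $\xi(t)=Tx(t)$ for all $t\ge k$, where $T$ is constant and injective on the span of $\{x(t):t\ge k\}$.
\end{defn}

\begin{prob}[Model-free secure estimation]
\label{prob:theory}
For which sets $\cM$ can one estimator meet these goals for all plants in $\cM$?
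\end{prob}

\begin{prob}[Model-free observer design]
\label{prob:design}
When reconstruction is possible, how can it be done in real time from a finite training record?
\end{prob}

\section{Conditions for Model-Free Secure State Estimation}
\label{sec:conditions}
This section answers Problem \ref{prob:theory}, for arbitrary $\cM$ in the case of the first goal and for open $\cM$ in the case of the second. We recall the condition of \cite{source}, describe its interior, and state the lemmas on which the main theorem rests.

For $G\in\cG$, let $S_G=(A,B_G,C_G,D_G)$ be the subsystem that keeps the inputs in $G$ and the outputs outside $G$. It is \emph{strongly observable} if zero output forces $x(0)=0$, whatever the input. We use two standard facts \cite{hautus,trentelman}. If $S_G$ is strongly observable, then zero output at times $0,\dots,n-1$ already forces $x(0)=0$. Moreover, $S_G$ fails to be strongly observable if and only if it has a \emph{zero}, by which we mean $\lambda\in\mathbb{C}$ such that
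\begin{equation}
(\lambda I-A)v=B_G\omega,\qquad C_Gv+D_G\omega=0
\label{eq:zero}
\end{equation}
for some complex vectors $v\ne0$ and $\omega$.

\begin{defn}[Sparse strong observability \cite{source}]
A plant is $(2r,2s)$-sparse strongly observable if $S_G$ is strongly observable for every $G\in\cG$.
\end{defn}

For a set $h$ of channels, let $W_h(t)$ be the vector obtained from
\[
\big(u[t,t+k-1],\ y[t,t+k-1+d]\big)
\]
by deleting the channels in $h$. It is read directly from the record. There are matrices $K_h$ and $J$, determined by the plant, such that
\begin{equation}
W_h=K_hz\quad\text{if }h\supseteq h^*,\qquad \sigma^kx=Jz.
\label{eq:window}
\end{equation}
For $d=1$ this uses $D=0$.

\begin{defn}[Lag]
A plant in $\cS_d$ has lag at most $k$ if $K_G$ is injective for every $G\in\cG$.
\end{defn}

\begin{lem}
\label{lem:interior}
A plant $S\in\cS_d$ is an interior point of the set of $(2r,2s)$-sparse strongly observable plants if and only if it has lag at most $\bar n$. Otherwise, there are plants $S'\in\cS_d$ arbitrarily close to $S$ such that some $S'_G$ has a zero $\lambda\ne0$.
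\end{lem}
\begin{pf}
See the Appendix.
\end{pf}

Our estimators keep the part of the record that survives the deletion of \emph{any} admissible set of channels. Define
\begin{equation}
\cP:=\bigcap_{h\in\cH}\rs{W_h},\qquad
\cF:=\bigcap_{h\in\cH}\rs{\sigma^kW_h}.
\label{eq:PF}
\end{equation}

\begin{lem}
\label{lem:sieve}
The following hold for every run.
\begin{enumerate}
\item If the plant is $(2r,2s)$-sparse strongly observable and $k\ge n$, then $\rs{x}\subseteq\cP\subseteq\rs{z}$.
\item If the plant has lag at most $k$, then $\cP=\rs{z}$ and $\cF=\rs{\sigma^kz}$.
\end{enumerate}
\end{lem}
\begin{pf}
By \eqref{eq:window}, $\cP\subseteq\rs{W_{h^*}}\subseteq\rs{z}$. Given $h\in\cH$, choose $G\in\cG$ containing $h\cup h^*$. Then $W_G=K_Gz$ is a subvector of $W_h$, so $\rs{K_Gz}\subseteq\rs{W_h}$.

A vector in $\ker K_G$ describes a trajectory of $S_G$ with at least $k$ zero outputs. In the first case its state component is therefore zero. Hence $x$ is a linear function of $K_Gz$, and $\rs{x}\subseteq\rs{W_h}$. In the second case $\rs{z}=\rs{K_Gz}\subseteq\rs{W_h}$. Intersecting over $h$ gives the claims about $\cP$. The claim about $\cF$ follows by shifting the run.
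\end{pf}

To isolate the state we will intersect $\cP$ with $\cF$. The next lemma measures how much else can survive when only some of the inputs are exciting.

\begin{lem}
\label{lem:count}
Let $0\le\rho\le m$. Suppose that some $m-\rho$ components of $u_S$ are jointly persistently exciting of order $n+2k(\rho+1)$. Then $\rs{z}\cap\rs{\sigma^kz}$ contains $\rs{\sigma^kx}$, and
\[
\dim\big(\rs{z}\cap\rs{\sigma^kz}\big)\le\dim\rs{\sigma^kx}+\rho k.
\]
\end{lem}
\begin{pf}
See the Appendix.
\end{pf}

\begin{lem}
\label{lem:persist}
Let $u_S$ be persistently exciting of order $n+2k$. If $\theta^\top z(t)=0$ for all $t<N$, then $\theta^\top z(t)=0$ for all $t\ge0$. If in addition $(A,B)$ is controllable, then $\theta=0$.
\end{lem}
\begin{pf}
See the Appendix. The controllable case is due to \cite{willems}.
\end{pf}

Call a run \emph{exciting} if $u_S$ is persistently exciting of order $\bar n+2k$. We can now state the main result.

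\begin{thm}
\label{thm:main}
Let $\cM\subseteq\cS_d$ and $k=\bar n$.
\begin{enumerate}
\item Let $N\ge1$. Some estimator returns a faithful signal for every run of every plant in $\cM$ if and only if every plant in $\cM$ is $(2r,2s)$-sparse strongly observable.
\item Let $\cM$ be open and $N\ge3\bar n(m+1)-1$. Some estimator reconstructs the state up to coordinates on every exciting run of every plant in $\cM$ if and only if every plant in $\cM$ is $(2r,2s)$-sparse strongly observable.
\end{enumerate}
In both cases the estimator can be chosen independently of $\cM$. In the second case it can be chosen to work without delay from time $N+2\bar n$ on.
\end{thm}

\begin{rem}
The first part has the hypothesis and the attack model of \cite{source}, and uses no model. For plants of lag at most $\bar n$ its estimator returns $z$ itself up to coordinates on the horizon, by Lemma \ref{lem:sieve}. When $D=0$, this is equivalent to the state segment $x[t,t+k]$. The second part applies to the whole interior of the set of sparse strongly observable plants. That set is semialgebraic, so the plants left out have Lebesgue measure zero. Section \ref{sec:open} shows that openness cannot simply be dropped.
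\end{rem}

\begin{rem}
\label{rem:dither}
The controller can enforce excitation. Let $u(t)=u_0(t)+\eta(t)$, where the dither $\eta(t)$ has a density and is independent of $(u_0(t),w(t),u_S[0,t-1])$. The dither may be arbitrarily small. The adversary may know the plant, the state, $u_0(t)$ and all earlier dithers, and every attack sequence fixed in advance is covered. Then $u_S[0,N-1]$ has a joint density. For $N\ge(m+1)L-1$, the sequences that are not persistently exciting of order $L$ form a proper algebraic set: the sequence equal to the $j$th unit vector at time $jL-1$, $j=1,\dots,m$, and zero elsewhere lies outside it. Hence the run is exciting with probability one.
\end{rem}

\begin{pf}
We begin with sufficiency. For the first part, let the rows of $[\xi]$ be a basis of $\cP$. By Lemma \ref{lem:sieve}, $\xi$ is faithful.

For the second part, every plant in $\cM$ has lag at most $k$, by Lemma \ref{lem:interior}. On an exciting run, Lemma \ref{lem:sieve} and Lemma \ref{lem:count} with $\rho=0$ give
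\begin{equation}
\cP\cap\cF=\rs{\sigma^kx}.
\label{eq:state}
\end{equation}
A basis of this space gives the state up to coordinates for $k\le t<N+k$. Proposition \ref{prop:observer} below extends it to all $t\ge k$, in real time.

We turn to necessity. Let $(\Delta x,\Delta u,\Delta y)$ be an attack-free trajectory of a plant, with $\Delta u$ and $\Delta y$ supported in some $G\in\cG$. Write $G=h_1\cup h_2$ with $h_1,h_2\in\cH$. Split $\Delta u=\Delta u_1+\Delta u_2$ and $\Delta y=\Delta y_1+\Delta y_2$, with the $i$th terms supported in $h_i$. For any attack-free trajectory $(x^0,u^0,y^0)$, the record
\[
u=u^0+\Delta u_1,\qquad y=y^0+\Delta y_1
\]
is shared by two runs:
\begin{align*}
(x,u_S,w,a)&=(x^0,\ u^0,\ -\Delta u_1,\ \Delta y_1),\\
(x,u_S,w,a)&=(x^0+\Delta x,\ u^0+\Delta u,\ \Delta u_2,\ -\Delta y_2).
\end{align*}
Suppose that some plant in $\cM$ is not $(2r,2s)$-sparse strongly observable. Then we can take $\Delta x(0)\ne0$. With $(x^0,u^0)=0$, faithfulness for the first run forces $\rs{\xi}=\{0\}$, which is not faithful for the second. This proves necessity in the first part.

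If $\cM$ is open, then by Lemma \ref{lem:interior} it contains a plant for which \eqref{eq:zero} holds with $\lambda\ne0$. The real or the imaginary part of $(\lambda^tv,\lambda^t\omega)$ gives a trajectory as above in which $\Delta x$ is not eventually zero. Take $x^0(0)=0$, and let $u^0$ be persistently exciting of order $3\bar n$ on the first $N$ samples; see Remark \ref{rem:dither}. The state $x^0(N)$ lies in the reachable subspace, so $u^0$ can afterwards steer it to the origin and keep it there. Scale $(\Delta x,\Delta u,\Delta y)$ down until both runs are exciting. The first run forces $\xi(t)=0$ for all large $t$. The second forces $\xi(t)\ne0$ for arbitrarily large $t$. This is a contradiction.
\end{pf}

An adversary that sees the current command, dither included, can overwrite its actuators and make the run non-exciting. The next theorem gives the worst-case cost of this. Its first part shows that $\cP\cap\cF$ still determines the state, with few extra coordinates.

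\begin{thm}
\label{thm:excess}
Let $k\ge1$.
\begin{enumerate}
\item Let the plant have order $n$ and lag at most $k$, and let the command $u$ be persistently exciting of order $n+2k(r+1)$. Then, for every attack,
\[
\rs{\sigma^kx}\subseteq\cP\cap\cF,\qquad\dim(\cP\cap\cF)\le n+rk.
\]
\item Let $\cM\subseteq\cS_1$ be open and $\kappa\ge1$. Suppose that $\cM$ contains an observable plant of order $n$ with a vector $v\ne0$ such that $CA^iv=0$ for $0\le i<\kappa$. Let $N\ge n+r\kappa$. For every command $u$, there are runs of plants of order $n$ in $\cM$, with a common record $(u,y)$, whose spaces $\rs{\sigma^kx}$ together span a space of dimension at least $n+r\kappa$.
\end{enumerate}
\end{thm}

\begin{rem}
Section \ref{sec:tight} gives plants of lag at most $k$ with $\kappa=k$, so no estimator can lower the bound $n+rk$ in general. The choice $\kappa=1$ is available whenever $\ker C\ne\{0\}$. For such strictly proper plants and $r\ge1$, the excitation hypothesis in Theorem \ref{thm:main} cannot be removed, however small the open set $\cM$ is.
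\end{rem}

\begin{pf}
At least $m-r$ components of $u_S$ agree with those of $u$. The first part follows from Lemma \ref{lem:sieve} and Lemma \ref{lem:count} with $\rho=r$.

For the second part, the vectors $v,\dots,A^{\kappa-1}v$ are independent, since otherwise they would span an $A$-invariant subspace of $\ker C$. Complete them to a basis. The matrices that agree with $A$ on $v,\dots,A^{\kappa-2}v$ form an affine space, and this space contains the cyclic shift of the basis. So the polynomial $\det A\cdot\det[v,Av,\dots,A^{n-1}v]$ is not identically zero on it. After a small change of $A$ within this space, we may assume that the polynomial is nonzero at $A$. The plant stays in $\cM$, and the vectors $A^iv$, $i<\kappa$, are unchanged.

Let $x^0$ be the state trajectory that starts at $cv$ and is driven by $u$ with its first $r$ components set to zero. The determinant of $[x^0(k),\dots,x^0(k+n-1)]$ is a polynomial in $c$ whose coefficient of $c^n$ is nonzero. Fix $c$ such that $\dim\rs{\sigma^kx^0}=n$.

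Any $N$ distinct numbers $\lambda$ give sequences $(\lambda^t)_{t<N}$ that span $\R^N$. We can thus choose distinct nonzero reals $\lambda_{ji}$, $1\le j\le r$, $1\le i\le\kappa$, outside the spectrum of $A$, whose sequences are independent modulo $\rs{\sigma^kx^0}$. Let the adversary overwrite input $j\le r$ by $\sum_i\lambda_{ji}^t$ and leave the sensors alone. With $b_j$ the $j$th column of $B$, one resulting state trajectory is
\[
x(t)=x^0(t)+\sum_{j,i}\lambda_{ji}^t(\lambda_{ji}I-A)^{-1}b_j.
\]
Fix $j$, and replace $b_j$ by $b_j+\delta\prod_i(\lambda_{ji}I-A)v$. For small $\delta\ne0$ the new plant is in $\cM$. Under the same input it has the state trajectory
\begin{gather*}
x^j(t)=x(t)+\delta\sum_i\lambda_{ji}^t\,q_{ji}(A)v,\\
q_{ji}(\zeta):=\prod_{l\ne i}(\lambda_{jl}-\zeta).
\end{gather*}
The polynomials $q_{j1},\dots,q_{j\kappa}$ form a basis of the polynomials of degree less than $\kappa$. Hence the vectors $q_{ji}(A)v$ lie in $\ker C$ and are independent. The first fact shows that all these runs have the same record. The second shows that $\rs{\sigma^kx,\sigma^kx^j}$ contains the $\kappa$ sequences $(\lambda_{ji}^t)_{t<N}$. The sum of all the spaces therefore contains the $r\kappa$ exponential sequences, and then also $\rs{\sigma^kx^0}$.
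\end{pf}

\section{Model-Free Secure Observer Design}
\label{sec:design}
We now address Problem \ref{prob:design}. We first describe the observer, and then treat the choice of coordinates and the effect of noise. Like the exhaustive model-based search, the observer enumerates sets of channels. We do not claim a polynomial running time.

\subsection{Overall Architecture}
The observer learns a bank of finite-window filters from the attacked record. It then selects among them by a consistency rule of the kind used in \cite{chong,yang}. The selection is needed because an attack may stay dormant during training.

\begin{enumerate}
\item \emph{Training.} From the samples up to time $N+2k-1$, compute a matrix $\Xi$ whose rows are a basis of $\cP\cap\cF$. For each $G\in\cG$ set $L_G:=\Xi[W_G]^\dagger$.
\item \emph{Operation.} For $t\ge k$, find $h\in\cH$ such that $L_GW_G(t-k)$ is the same for all $G\in\cG$ that contain $h$. Return this common value as $\xi(t)$.
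\end{enumerate}

The vector $W_G(t-k)$ involves no sample later than $t$. After training there is thus no delay.

\begin{prop}
\label{prop:observer}
If the plant has lag at most $k$ and the run is exciting, the observer reconstructs the state up to coordinates. If $(A,B)$ is controllable and $k\ge n$, the matrix $T$ is square and invertible.
\end{prop}
\begin{pf}
Lemmas \ref{lem:sieve} and \ref{lem:count} give \eqref{eq:state}. So $\Xi=T[\sigma^kx]$ for a matrix $T$ that is injective on the column space of $[\sigma^kx]$. If a vector $\eta$ is orthogonal to this column space, then $\eta^\top Jz(t)=0$ for $t<N$, and hence for all $t$ by Lemma \ref{lem:persist}. The column space therefore contains $x(t)$ for every $t\ge k$.

Let $G\supseteq h^*$. The rows of $\Xi$ lie in $\rs{z}=\rs{W_G}$, so $L_G[W_G]=\Xi$. In other words, $(L_GK_G-TJ)z(t)=0$ for $t<N$. By Lemma \ref{lem:persist} this holds for all $t$, and so
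\[
L_GW_G(t-k)=Tx(t)\qquad\text{for all }t\ge k.
\]
Hence $h^*$ always passes the test in the operation step. If $h$ passes it, take $G\supseteq h\cup h^*$ to see that the common value is $Tx(t)$.

In the controllable case with $k\ge n$, the matrix $J$ is onto, and $[z]$ has full row rank by Lemma \ref{lem:persist}. So $[\sigma^kx]$ has rank $n$.
\end{pf}

\subsection{Fixing the Coordinates with an Inaccurate Model}
If a nominal model is available, it is needed only to name the coordinates. Its error then produces a constant relative distortion, with a bound that does not depend on the attack. With an exact model we obtain $x$ itself, as in \cite{source}.

\begin{prop}
\label{prop:calibrate}
Let $S\in\cS_d$ be controllable with lag at most $k$, where $k\ge n$. There are $c,\delta_0>0$, depending only on $S$, $k$, $r$ and $s$, with the following property. Given a model $\bar S\in\cS_d$ of order $n$ whose matrices are within $\delta\le\delta_0$ of those of $S$, on every exciting run one can compute
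\[
\hat x(t)=(I+\Delta)x(t),\qquad t\ge k,
\]
where $\Delta$ is constant and $\|\Delta\|\le c\delta$.
\end{prop}
\begin{pf}
Let $\bar K_G$ and $\bar J$ be the matrices of \eqref{eq:window} for $\bar S$, and compute $T_G:=L_G\bar K_G\bar J^\dagger$. For $G\supseteq h^*$, the matrix $K_G$ is injective and $[z]$ has full row rank, so $L_G=TJK_G^\dagger$. Since $J$ is onto,
\[
T^{-1}T_G=JK_G^\dagger\bar K_G\bar J^\dagger=I+O(\delta),
\]
with constants that do not depend on the run. Choose $h\in\cH$ to minimize
\[
\max_{G,G'\supseteq h}\|T_G^{-1}T_{G'}-I\|,
\]
taken to be infinite if one of these $T_G$ is singular. The value at $h^*$ is $O(\delta)$, and so is the minimum. Pick any $G\supseteq h$ and set $\hat x:=T_G^{-1}\xi$. For $G'\supseteq h\cup h^*$,
\[
T_G^{-1}T=(T_G^{-1}T_{G'})(T_{G'}^{-1}T)=I+O(\delta).
\]
\end{pf}

\subsection{Training on Noisy Data}
Exact intersections of subspaces do not survive noise. We replace them by the parallel sum of Anderson and Duffin \cite{anderson}. Add disturbances to the first two equations of \eqref{eq:sys}. Then \eqref{eq:window} becomes
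\[
W_{h^*}=K_{h^*}z+e,\qquad\sigma^kx=Jz+e',
\]
where $e$ and $e'$ are linear in the disturbances and do not involve the attack. Let $\epsilon>0$ be a known bound on the norms of $[e]$, $[\sigma^ke]$ and $[e']$, and let $N\ge\bar n$.

List the matrices $[W_h]$ and $[\sigma^kW_h]$, $h\in\cH$, as $Y_1,\dots,Y_\nu$, and define
\[
Q_i:=Y_i^\top Y_i+\epsilon^2I,\qquad Q:=\Big(\sum_iQ_i^{-1}\Big)^{-1}.
\]
Let the columns of $U$ be orthonormal eigenvectors of $Q$ for its $\bar n$ largest eigenvalues. The estimate is $\Xi:=U^\top Q^{1/2}$.

Let $\phi$ be the smallest principal angle between $\rs{z}$ and $\mathcal{U}:=\rs{\sigma^ku_S,\dots,\sigma^{2k-1}u_S}$. It measures the excitation of the run.

\begin{prop}
\label{prop:noise}
Let the plant have lag at most $k$, let $\phi>0$, and put $X:=[\sigma^kx]$. There are matrices $T$ and $M$ with $\|T\|,\|M\|\le c$ such that
\[
\|\Xi-TX\|\le\frac{c\,\epsilon}{\sin\phi},\qquad
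\|X-M\Xi\|\le\frac{c\,\epsilon}{\sin\phi}.
\]
The constant $c$ depends only on $S$, $k$, $r$ and $s$.
\end{prop}

The attack enters these bounds only through $\phi$.

\begin{pf}
Below, $c$ may change from line to line. Write $|v|_i^2:=v^\top Q_iv$. By Lagrange multipliers,
\begin{equation}
\|Q^{1/2}v\|^2=\min\Big\{\sum_i|v_i|_i^2:\ \sum_iv_i=v\Big\}.
\label{eq:parallel}
\end{equation}
Given $h\in\cH$, choose $G\supseteq h\cup h^*$. Then $z=K_G^\dagger(W_G-e_G)$, where $W_G$ is a subvector of $W_h$ and $e_G$ is a subvector of $e$. Also $X=J[z]+[e']$, and $X$ is a block of $[\sigma^kz]$. It follows that $\|Xv\|\le c|v|_i$ for every $i$ and $v$. By \eqref{eq:parallel} and the Cauchy--Schwarz inequality, $\|Xv\|\le c\|Q^{1/2}v\|$. So $M_0:=XQ^{-1/2}$ has norm at most $c$.

Next fix $v\in\R^N$. The orthogonal projection of $\mathcal U$ into $\rs{z}^\perp$ has smallest singular value $\sin\phi$, so its adjoint has a right inverse of norm $1/\sin\phi$. Hence there is $v'\perp\rs{z}$ with $v-v'\perp\mathcal U$ and $\|v'\|\le\|v\|/\sin\phi$. For this vector,
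\begin{gather*}
[W_{h^*}]v'=[e]v',\\
[\sigma^kz](v-v')=(Xv-[e']v',\ 0).
\end{gather*}
In \eqref{eq:parallel}, assign $v'$ to $[W_{h^*}]$, assign $v-v'$ to $[\sigma^kW_{h^*}]$, and assign zero to the other matrices. With $\epsilon':=\epsilon/\sin\phi$, this gives
\[
\|Q^{1/2}v\|\le c\,\|(Xv,\epsilon'v)\|.
\]
Therefore $Q^{1/2}=T_0X+\epsilon'T_1$ with $\|T_0\|,\|T_1\|\le c$. In particular, $Q^{1/2}$ is within $c\epsilon'$ of a matrix of rank at most $\bar n$, so $\|(I-UU^\top)Q^{1/2}\|\le c\epsilon'$. The claim follows with $T:=U^\top T_0$ and $M:=M_0U$.
\end{pf}

\section{Examples}
\label{sec:examples}
The two examples below mark the limits of the results of Section \ref{sec:conditions}.

\subsection{Plants That Need $rk$ Extra Coordinates}
\label{sec:tight}
Let $d=1$, $p\ge m+2s+1$ and $n=m+k+1$. The state consists of scalars $q_0,\dots,q_k$ and a vector $f\in\R^m$, with
\begin{gather*}
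q_i(t+1)=q_{i+1}(t)\ \ (i<k),\qquad q_k(t+1)=0,\\
f(t+1)=u_S(t).
\end{gather*}
The sensors measure $C_0\,(q_0,f)$, where any $m+1$ rows of $C_0$ are independent.

Any $p-2s$ sensors, read at times $t,\dots,t+k$, determine $q_0$ and $f$ at these times, and hence $z(t)$. So the lag is at most $k$. The state with $q_k=1$ and all other entries zero produces $k$ zero outputs. The second part of Theorem \ref{thm:excess} thus applies with $\kappa=k$ to the open set of plants of order $n$ and lag at most $k$. Any estimator whose output determines the state linearly on this set needs $n+rk$ coordinates on some run, whatever the command.

\subsection{A Set of Plants That Is Not Open}
\label{sec:open}
Let $m=p=r=2$, $s=0$ and $\bar n=3$. Consider
\begin{gather*}
x(t+1)=\big(x_3(t),\,u_{S,2}(t),\,u_{S,1}(t)\big),\\
y(t)=\big(x_1(t),x_2(t)\big),
\end{gather*}
and the plant obtained from it by exchanging the two inputs and the two outputs. Their states are
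\[
(y_1,y_2,\sigma y_1)\quad\text{and}\quad(y_2,y_1,\sigma y_2),
\]
so both are sparse strongly observable. Since both inputs may be attacked, every pair $(u,y)$ is a record of both plants. Take $N$ as in the second part of Theorem \ref{thm:main}. For generic $y$, both runs are exciting and their spaces $\rs{\sigma^kx}$ differ. No estimator reconstructs the state up to coordinates for both plants, although the first part of Theorem \ref{thm:main} still provides a faithful signal.

\section{Conclusion}
\label{sec:conclusion}
We studied secure state estimation when the plant is unknown and the only record is under attack on both inputs and outputs. Sparse strong observability, introduced in \cite{source} for a known plant, is necessary and sufficient for extracting a faithful signal. For open sets of plants and exciting runs, it is also necessary and sufficient for reconstructing the state up to coordinates. In these two senses, the lack of a model requires no additional redundancy. When the adversary removes the excitation of its $r$ actuators, the worst-case cost for plants of lag at most $k$ is $rk$ extra coordinates. Reducing the combinatorial cost of the observer, for instance by the satisfiability methods of \cite{source}, is left open.

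\appendix
\section{Proofs of the Lemmas}

\begin{pf}[Lemma \ref{lem:interior}]
Injectivity of $K_G$ is an open condition, and it implies that $S_G$ is strongly observable. So a plant of lag at most $\bar n$ is an interior point. A plant for which some $S_G$ has a zero is not sparse strongly observable. It therefore suffices to show that every $S$ either has lag at most $\bar n$ or is a limit of plants with a nonzero zero. Put $R_G:=D_G$ if $d=0$ and $R_G:=C_GB_G$ if $d=1$. There are three cases.

Suppose that some $S_G$ has a zero $\lambda$. If $\lambda\ne0$, we are done. If $\lambda=0$, we may take $v$ and $\omega$ real in \eqref{eq:zero}, with $\|v\|=1$. Replacing $A$ by $A+\delta vv^\top$ creates a zero at $\delta$.

Suppose that $R_G\omega=0$ for some $G$ and some unit vector $\omega$. If $d=1$, then $v:=B_G\omega$ is nonzero because $B$ has full column rank, and $C_Gv=0$. Replace $B_G$ by $B_G-\lambda^{-1}Av\omega^\top$. Then \eqref{eq:zero} holds for the pair $(v,\lambda\omega)$, and the change tends to zero as $\lambda\to\infty$. If $d=0$, first change $B$ slightly so that $B_G\omega\ne0$. Put $v:=(\lambda I-A)^{-1}B_G\omega$ and replace $D_G$ by $D_G-C_Gv\omega^\top$. Then \eqref{eq:zero} holds, and $v\to0$ as $\lambda\to\infty$.

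In the remaining case, every $S_G$ is strongly observable and every $R_G$ is injective. Let $k=\bar n$ and $K_Gz(0)=0$. The inputs outside $G$ vanish, and $S_G$ has zero output at times $0,\dots,k-1+d$. Since $k\ge n$, we get $x(0)=0$. If $j<k$ and the inputs before time $j$ vanish, the output of $S_G$ at time $j+d$ is $R_G$ times its input at time $j$. So this input vanishes too. By induction $z(0)=0$, and the lag is at most $\bar n$.
\end{pf}

\begin{pf}[Lemma \ref{lem:count}]
Put $V_0:=\rs{x}$ and $V_{j+1}:=V_j+\rs{\sigma^ju_S}$. We claim that
\begin{equation}
\dim V_{j+1}-\dim V_j\ge m-\rho,\qquad0\le j<2k.
\label{eq:increment}
\end{equation}
Suppose that this fails for some $j$. Then there is a set $I$ of $m-\rho-1$ inputs such that, for all $t<N$, the vector $u_S(t+j)$ is a fixed linear function of $x(t)$, of $u_S[t,t+j-1]$, and of the components of $u_S(t+j)$ in $I$.

Let $q:=n+\rho j+1$ and $t\le N-q$. Apply this relation at the times $t,\dots,t+q-1$ in turn, and use \eqref{eq:sys} to eliminate the intermediate states. We find that $u_S[t,t+j+q-1]$ is a fixed linear function of $n+mj+(m-\rho-1)q$ scalars. On the other hand, $j+q\le n+2k(\rho+1)$. By the excitation hypothesis, these vectors span a space of dimension at least $(m-\rho)(j+q)$. Hence
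\[
(m-\rho)(j+q)\le n+mj+(m-\rho-1)q.
\]
This says $q\le n+\rho j$, a contradiction. So \eqref{eq:increment} holds.

Since $\sigma^kx=Jz$ is also a block of $\sigma^kz$, the space $\rs{\sigma^kx}$ lies in both $\rs{z}$ and $\rs{\sigma^kz}$. Moreover, $\rs{z}=V_k$ and $\rs{z}+\rs{\sigma^kz}=V_{2k}$. The intersection therefore has dimension
\begin{align*}
&\dim\rs{\sigma^kz}-(\dim V_{2k}-\dim V_k)\\
&\qquad\le\dim\rs{\sigma^kx}+mk-(m-\rho)k,
\end{align*}
which is the stated bound.
\end{pf}

\begin{pf}[Lemma \ref{lem:persist}]
By \eqref{eq:increment} with $\rho=0$, the input rows of $[z]$ are independent modulo $\rs{x}$. So the input part of $\theta$ vanishes, and the relation reads $\eta^\top x(t)=0$ for $t<N$.

Let $\sum_{i=0}^n\alpha_i\zeta^i$, with $\alpha_n=1$, be the characteristic polynomial of $A$. By the Cayley--Hamilton theorem, for all $t\ge0$,
\[
\sum_{i=0}^n\alpha_i\,\eta^\top x(t+i)=\sum_{i=0}^{n-1}\vartheta_i\,u_S(t+n-1-i),
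\]
where $\vartheta_i:=\eta^\top(A^i+\alpha_{n-1}A^{i-1}+\dots+\alpha_{n-i}I)B$. The left side vanishes for $t\le N-n-1$. Since $u_S$ is persistently exciting of order $n+1$, every $\vartheta_i$ is zero. Thus $\eta^\top x$ satisfies a monic recurrence of order $n$ with $n$ zero initial values, and it vanishes identically.

Finally, $\vartheta_0=\dots=\vartheta_{n-1}=0$ gives $\eta^\top A^iB=0$ for all $i<n$. If $(A,B)$ is controllable, then $\eta=0$.
\end{pf}

\end{document}
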